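# No extreme regret along a subsequence of horizons: possible with two arms, impossible with three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the extreme (max $K$-armed) bandit problem, a policy is scored by its single best reward. Nishihara, Lopez-Paz, and Bottou (2016) proved that every policy, on some instance, is asymptotically $K$ times slower than the best arm at infinitely many horizons. Their theorem leaves open whether a policy can always keep up with the best arm along some other subsequence of horizons. In this study, we answer this question for every $K$. With two arms, a fixed schedule keeps up. With three or more arms, no policy does, and the minimax limit inferior of the slowdown is $\Theta(K)$. Against the greedy and optimal oracles, the answer is already negative with two arms. We also prove a trade-off between the limit inferior and the limit superior of the slowdown, which is exact for two arms. Finally, we compare expected maxima instead of running times. The threshold again lies between two and three arms, and the fraction of the best arm's expected maximum that can be guaranteed infinitely often is $\Theta((\ln K)/K)$.

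## 1 Introduction

The extreme bandit problem (Cicirello and Smith, 2005) models the allocation of trials among random search procedures when only the best outcome is kept. It arises in restart heuristics, anomaly detection, and hyperparameter search. Unlike in the total-reward problem, the best arm can depend on the horizon and can change infinitely often.

For arbitrary distributions, Nishihara et al. (2016) measured a policy by its extreme regret $R_T$. This is the time the policy needs to match what the best arm achieves in $T$ pulls, divided by $T$. They showed that every policy has an instance with $\limsup_T R_T\ge K$. However, their bad horizons form a very sparse sequence, so a weaker form of learning remains conceivable:

> Is there a policy with $\liminf_T R_T\le 1$ on every instance?

A negative answer requires one instance on which the policy is behind at all large horizons. It is not enough to let the arms take turns being best. Such an instance does not even defeat the policy that always pulls arm 1.

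This study shows that the answer is positive for $K=2$ and negative for $K\ge3$. Our lower bounds build the instance one reward level at a time. The probability of remaining at a level is controlled by the policy's pull counts on a truncated instance. These counts do not depend on the higher levels, so we can inspect them before deciding which arms are likely to improve on that level.

After reviewing earlier work and listing our contributions, we give the definitions in the Preliminaries section. The Key Claims section states three theorems and reduces them to six propositions, which the Proofs section establishes. The Discussion section compares guarantees at all horizons with guarantees along a subsequence, and the Summary section records what remains open.

## 2 Related Work

Cicirello and Smith (2005) and Streeter and Smith (2006) studied arms with extreme value distributions. Carpentier and Valko (2014) and Achab et al. (2017) treated second-order Pareto arms. They showed that the ratio of the policy's expected maximum to that of the best arm tends to one. Bhatt et al. (2021) and Baudry et al. (2022) gave nonparametric policies, with guarantees that assume one arm eventually dominates the others.

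The closest work is that of Nishihara et al. (2016). We use their extreme regret, their three oracles, and their idea of hiding increasingly rare point masses in the arms. They assign widely separated masses to independent random arms. We need masses at every geometric scale, assigned in response to the policy. To our knowledge, the only previous bounds on the minimax limit inferior were the trivial ones, $1$ and $K$.

Two standard tools also appear. Lemma 16 is a case of the change-of-measure inequality for bandits (Lai and Robbins, 1985; Garivier et al., 2019). The schedule in Proposition 14 is the cyclic geometric schedule familiar from search on several rays (Baeza-Yates et al., 1993).

## 3 Contributions

- We prove that no extreme regret along a subsequence is achievable with two arms and with no larger number. The minimax limit inferior is $\Theta(K)$.
- We prove the same order against the greedy and optimal oracles, for which the impossibility begins at two arms.
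- We determine the exact two-armed trade-off between the limit inferior and the limit superior, and an initial segment of this trade-off for every $K$.
- For the ratio of expected maxima, we establish the same threshold as in the first item and the tight order $(\ln K)/K$.

## 4 Preliminaries

Throughout, $K\ge2$ and $[K]:=\{1,\dots,K\}$.

**Definition 1 (extreme bandit problem).** An instance $\mu=(\mu_k)_{k\in[K]}$ consists of distributions on $[0,\infty)$ with finite means, not all zero. It is *bounded* if all of them are supported on $[0,1]$. At round $t$, a policy $\pi$ chooses an arm $k(t)$ from its past observations and a random seed. It then receives a fresh reward $r_t\sim\mu_{k(t)}$. The policy is not told a horizon. We write
$$M_\pi(t):=\mathbb E\Big[\max_{\tau\le t}r_\tau\Big],$$
and $M_k(t)$ for the policy that always pulls arm $k$. The best reward so far is called the *record*, and it is initially $0$.

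**Definition 2 (oracles).** The *single-armed oracle* has value $M_{\mathrm s}(T):=\max_kM_k(T)$. The *greedy oracle* always pulls an arm with the largest expected improvement over the record, and its value is $M_{\mathrm g}(T)$. The *optimal oracle* has value $M_{\mathrm o}(T):=\sup_\pi M_\pi(T)$.

**Definition 3 (extreme regret).** For an oracle $\star\in\{\mathrm s,\mathrm g,\mathrm o\}$, let
$$R_T^\star:=\frac1T\inf\{t\ge1: M_\pi(t)\ge M_\star(T)\}.$$
With suprema over bounded instances, define
$$\ell^\star(\pi):=\sup_\mu\liminf_{T\to\infty}R^\star_T,\qquad u(\pi):=\sup_\mu\limsup_{T\to\infty}R^{\mathrm s}_T,\qquad V_K^\star:=\inf_\pi\ell^\star(\pi).$$

**Remark 4.** Nishihara et al. (2016) minimize costs in $[0,1]$, which is equivalent under $r\mapsto1-r$. Their theorem says that $u(\pi)\ge K$. Round robin has $R_T^\star\le K$ for all three oracles. Indeed, in $KT$ rounds it observes the first $T$ rewards of every arm, and these include everything that any policy observes in $T$ rounds.

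**Definition 5 (reward ratio).** With the infimum over all instances, bounded or not, define
$$w(\pi):=\inf_\mu\limsup_{T\to\infty}\frac{M_\pi(T)}{M_{\mathrm s}(T)},\qquad W_K:=\sup_\pi w(\pi).$$

**Remark 6.** This is the subsequence version of the criterion of Carpentier and Valko (2014). Identical arms show that $W_K\le1$. If $F_k$ is the distribution function of $\mu_k$, then $M_k(T)=\int_0^\infty(1-F_k(x)^T)\,dx$ is concave in $T$, with $M_k(0)=0$. Hence $M_k(T)/T$ and $M_{\mathrm s}(T)/T$ are nonincreasing.

## 5 Key Claims

All impossibility statements below cover adaptive and randomized policies.

**Theorem 7 (extreme regret along a subsequence).**

a) $V_2^{\mathrm s}=1$, and the infimum is attained.

b) For $K\ge3$,
$$\max\Big\{\frac{37}{36},\frac K{64}\Big\}\le V_K^{\mathrm s}\le\frac{K+1}2.$$

c) For $K\ge2$,
$$\max\Big\{\frac{37}{36},\frac K{64}\Big\}\le V_K^{\mathrm g}\le V_K^{\mathrm o}\le K.$$

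**Theorem 8 (trade-off).** With $1/\infty:=0$, every policy satisfies
$$\frac1{\ell^{\mathrm s}(\pi)}+\frac{K-1}{u(\pi)}\le1.\tag{1}$$
Equality is attained for every value $u(\pi)\in[2,\infty]$ when $K=2$, and for every value $u(\pi)\in[K,K+1]$ when $K\ge3$.

**Theorem 9 (reward ratio).** $W_2=1$, and the supremum is attained. For $K\ge3$, $W_K<1$. For all $K\ge2$,
$$\frac{\ln K}{2K}\le W_K\le\frac{26(2+\ln K)}{K}.$$

Most of the positive statements follow from one schedule, which ignores the rewards.

**Algorithm 1 (Rotation).** The parameter is $\gamma\in[0,1/K]$. Let $\beta:=1-(K-1)\gamma$, and start each arm with credit $0$. At round $t=1,2,\dots$:

1. Find the least $m\ge1$ with $m!\ge t$.
2. Add $\beta$ to the credit of arm $1+(m\bmod K)$, and add $\gamma$ to every other credit.
3. Pull the first arm with the largest credit, and subtract $1$ from its credit.

We divide the proofs into six propositions.

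**Proposition 10 (guarantees of Rotation).** Algorithm 1 has $u(\pi)\le1/\gamma$ and $\ell^{\mathrm s}(\pi)\le\max\{1/\beta,1/(2\gamma)\}$. If $K=2$, it has $\ell^{\mathrm s}(\pi)\le1/\beta$ and $w(\pi)\ge\beta$.

**Proposition 11 (few arms).** Every policy has $\ell^{\mathrm g}(\pi)\ge37/36$. If $K\ge3$, it also has $\ell^{\mathrm s}(\pi)\ge37/36$.

**Proposition 12 (many arms).** Every policy has $\ell^{\mathrm s}(\pi)\ge K/64$ and $\ell^{\mathrm g}(\pi)\ge K/64$.

**Proposition 13 (necessity of the trade-off).** Every policy satisfies (1).

**Proposition 14 (achievable reward ratio).** Some deterministic schedule has $w(\pi)\ge(\ln K)/(2K)$.

**Proposition 15 (limits on the reward ratio).** Fix any policy.

a) If $K\ge3$, some instance has $M_\pi(T)\le(1-10^{-9})M_{\mathrm s}(T)$ for all $T\ge1$.

b) If $K\ge5$, some instance has $M_\pi(T)\le26(2+\ln K)K^{-1}M_{\mathrm s}(T)$ for all $T\ge1$.

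Theorem 7 follows from Propositions 10–13, Remark 4, and $M_{\mathrm o}\ge M_{\mathrm g}$. Here we take $\gamma=0$ for (a) and $\gamma=1/(K+1)$ for (b). Theorem 8 follows from Propositions 10 and 13, because $2\gamma\ge\beta$ whenever $\gamma\ge1/(K+1)$. Theorem 9 follows from Propositions 10, 14, and 15, since its upper bound exceeds one for $K\le4$.

## 6 Proofs

### 6.1 Common tools

Our hard instances take values $0=v_0<v_1<v_2<\cdots$. A reward $v_n$ is said to have *level* $n$. Put $g_n:=v_{n+1}-v_n$, and let $Q_{\pi,n}(t)$ be the probability that the record has level at most $n$ after $t$ rounds. Then
$$M_\pi(t)=\sum_{n\ge0}g_n\big(1-Q_{\pi,n}(t)\big).\tag{2}$$
For bounded instances we write $L:=1-M$, with the same subscripts. We have
$$L_\pi(t)\ge(1-v_n)Q_{\pi,n}(t).\tag{3}$$
If $v_n\to1$, then also $L_\pi(t)=\sum_ng_nQ_{\pi,n}(t)$. Since $M_\pi$ is nondecreasing, $M_\pi(t)<M_\star(T)$ implies $R_T^\star\ge(t+1)/T$.

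Let $N_k^\nu(t)$ be the expected number of pulls of arm $k$ in $t$ rounds when $\pi$ is run on the distributions $\nu=(\nu_k)_{k\in[K]}$.

**Lemma 16.** Suppose that each $\nu_k$ is supported on levels at most $n$ and is absolutely continuous with respect to $\mu_k$. Then, on $\mu$,
$$Q_{\pi,n}(t)\ge\exp\Big(-\sum_kN_k^\nu(t)\,\mathrm{KL}(\nu_k,\mu_k)\Big).$$

*Proof.* Let $Z:=\sum_{\tau\le t}\ln[\nu_{k(\tau)}(r_\tau)/\mu_{k(\tau)}(r_\tau)]$. Summing over the histories that are possible under $\nu$ gives $Q_{\pi,n}(t)\ge\mathbb E_\nu e^{-Z}$. By Jensen's inequality, this is at least $\exp(-\mathbb E_\nu Z)$. Conditioning on the arm pulled at each round gives $\mathbb E_\nu Z=\sum_kN_k^\nu(t)\mathrm{KL}(\nu_k,\mu_k)$. ∎

A *layered instance* is specified by summable intensities $\lambda_{k,m}\ge0$ for $m\ge1$. When arm $k$ is pulled, each layer $m$ fires independently with probability $1-e^{-\lambda_{k,m}}$. The level of the reward is the highest layer that fires, or $0$ if none does.

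Let $\mu^{(n)}$ be obtained by deleting the layers above $n$, and write $N_k^{(n)}$ for $N_k^{\mu^{(n)}}$. Since $\mu_k^{(n)}$ is $\mu_k$ conditioned on a level at most $n$, we have $\mathrm{KL}(\mu_k^{(n)},\mu_k)=\sum_{m>n}\lambda_{k,m}$. Lemma 16 gives
$$Q_{\pi,n}(t)\ge\exp\Big(-\sum_{m>n}\sum_k\lambda_{k,m}N_k^{(n)}(t)\Big),\tag{4}$$
with equality for a policy that always pulls the same arm. The function $N_k^{(n)}$ depends only on $\pi$ and on the values and intensities of the first $n$ layers. We may therefore use it to define layer $n+1$.

The next lemma will be applied to the greedy oracle.

**Lemma 17.** Let $p_j\in(0,1)$ satisfy $p_{j+1}\le p_j/2$ for $j\ge0$. Suppose that whenever the record has level $j$, a policy improves it with conditional probability at least $p_j$. Then $Q_{\pi,n}(T)\le4(1-p_n)^T$.

*Proof.* Define $c_j:=\prod_{i=j}^{n-1}(1-p_n/p_i)^{-1}$ for $j\le n$, and $c_j:=0$ for $j>n$. This sequence is nonincreasing, with $c_n=1$ and $c_0\le\prod_{i\ge1}(1-2^{-i})^{-1}<4$. From a record of level $j\le n$, the expected value of $c$ at the next record level is at most
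$$(1-p_j)c_j+p_jc_{j+1}=(1-p_n)c_j.$$
Iterating over $T$ rounds and applying Markov's inequality proves the claim. ∎

Finally, a lower bound proved with three arms extends to $K>3$ by making arms $3,\dots,K$ identical. A three-armed policy can simulate any $K$-armed policy on such an instance.

### 6.2 Proof for Proposition 10

The credits sum to $1$ just before each subtraction, so the pulled arm has positive credit. Thus all credits remain above $-1$. They sum to $0$ after each round, so they are then below $K$. As $\beta\ge\gamma$, the deterministic pull counts satisfy
$$N_k(t)\ge\gamma t-K,\qquad\limsup_{t\to\infty}N_k(t)/t\ge\beta.\tag{5}$$
For the second bound, take $t=m!$ with $k=1+(m\bmod K)$.

Suppose that a set $A$ of arms has received $N_A\ge s\ge1$ pulls in total by round $t$. The weighted arithmetic-geometric mean inequality gives
$$\prod_kF_k(x)^{N_k(t)}\le\sum_{k\in A}\frac{N_k(t)}{N_A}F_k(x)^{s}.$$
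Subtracting from one and integrating, we obtain
$$M_\pi(t)\ge\min_{k\in A}M_k(s).\tag{6}$$

Let $k^*(T)$ be the smallest maximizer of $M_k(T)$. Equations (5) and (6) with $A=\{k^*(T)\}$ give $u(\pi)\le1/\gamma$. For the other claims there are two cases.

*Case 1: $k^*(T)=k$ for all large $T$.* Take times $t$ realizing the limit superior in (5), and set $T:=N_k(t)$. Then $R_T^{\mathrm s}\le t/T$, so $\liminf_T R_T^{\mathrm s}\le1/\beta$. By Remark 6, we also have $M_\pi(t)\ge(T/t)M_{\mathrm s}(t)$.

*Case 2: $k^*(T)\ne k^*(T+1)$ for infinitely many $T$.* For such $T$, let $A$ consist of these two arms. Both satisfy $M_k(T+1)\ge M_{\mathrm s}(T)$. By (6), $M_\pi(t)\ge M_{\mathrm s}(T)$ as soon as they have been pulled $T+1$ times in total. For $\gamma>0$, this happens by round $\lceil(T+1+2K)/(2\gamma)\rceil$.

If $K=2$, it happens at round $T+1$ for every $\gamma$. Then $R_T^{\mathrm s}\le(T+1)/T$ and $M_\pi(T+1)\ge\frac T{T+1}M_{\mathrm s}(T+1)$. ∎

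### 6.3 Proof for Proposition 11

We may assume $K\in\{2,3\}$. Fix an integer $h>144$, and put
$$v_n:=1-e^{-hn},\qquad p_n:=2^{-n-1},\qquad s_n:=h/p_n.$$
For each $n\ge0$ we will *mark* an arm $a_n$. Arm $k$ produces a level above $n$ with probability
$$S_{k,n}:=\begin{cases}\tfrac45p_n&\text{if }k=a_n,\\ p_n&\text{otherwise.}\end{cases}$$
Set $S_{k,-1}:=1$. These probabilities decrease to zero, so they define a bounded instance $\mu$.

*Choice of the marks.* Suppose that $a_0,\dots,a_{n-1}$ have been chosen. Let
$$d_k:=S_{k,n-1}-p_n\ge\tfrac35p_n.$$
Let $\nu_k$ give mass $(S_{k,j-1}-S_{k,j})/(1-p_n)$ to each level $j<n$, and mass $d_k/(1-p_n)$ to level $n$. These masses sum to one and depend only on the earlier marks. Choose $a_n$ to maximize $N_k^\nu(s_n)$. Then $N_{a_n}^\nu(t)\ge s_n/3$ for all $t\ge s_n$.

*Loss of the policy.* Put $\kappa_n:=-\ln(1-p_n)\le p_n/(1-p_n)$. For $k\ne a_n$, we have $\mathrm{KL}(\nu_k,\mu_k)=\kappa_n$. For $k=a_n$, the mass of $\mu_k$ at level $n$ is $d_k+p_n/5$. Hence
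$$\mathrm{KL}(\nu_k,\mu_k)=\kappa_n-\frac{d_k}{1-p_n}\ln\Big(1+\frac{p_n}{5d_k}\Big)\le\Big(1-\frac35\ln\frac43\Big)\kappa_n\le\frac56\kappa_n.$$
Here we used that $d\mapsto d\ln(1+c/d)$ is increasing for $c>0$.

Given a large $T$, choose $n\ge1$ with $s_n\le T<2s_n$. Since $s_n/18\ge T/36$, Lemma 16 and (3) give
$$L_\pi(t)\ge\exp\big(-hn-\kappa_n(t-T/36)\big)\qquad\text{for all }t\ge T.\tag{7}$$

*Loss of the single-armed oracle when $K=3$.* Let $z:=Tp_n/h\in[1,2)$. For any arm $k$, the bounds $g_i\le e^{-hi}$ and $Q_{k,i}(T)\le e^{-TS_{k,i}}$ give
$$L_k(T)\le e^{-hn-Tp_n}\sum_{j\ge-n}e^{-hE_j},\qquad E_j:=j+\sigma_jz2^{-j}-z.$$
Here $\sigma_j=4/5$ if $k=a_{n+j}$, and $\sigma_j=1$ otherwise.

For $j\ge2$, we have $E_j\ge j-2$. For $j\le-2$, we have $E_j\ge\frac452^{|j|}-1-|j|\ge|j|-2$. The three remaining exponents are listed below.

| | $j=-1$ | $j=0$ | $j=1$ |
|---|---|---|---|
| unmarked | $z-1$ | $0$ | $1-z/2$ |
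| marked | $3z/5-1$ | $-z/5$ | $1-3z/5$ |

The first row is nonnegative, and at most two entries of the second row are negative. As there are three arms, we can choose $k$ different from the marks corresponding to the negative entries. For this arm,
$$\sum_je^{-hE_j}\le3+\frac2{1-e^{-h}}\le6.$$
Therefore $L_{\mathrm s}(T)\le6e^{-hn-Tp_n}$.

*Loss of the greedy oracle when $K\in\{2,3\}$.* At a record of level $i$, arm $k$ has expected improvement $\sum_{j\ge i}g_jS_{k,j}$. For $k=a_i$, this falls short of $\sum_{j\ge i}g_jp_j$ by at least $g_ip_i/5$. For any other arm, the shortfall is at most $\sum_{j>i}g_jp_j/5<g_ip_i/5$.

Thus the greedy oracle avoids $a_i$ and improves the record with probability $p_i$. Lemma 17 and the preceding calculation, with all $\sigma_j=1$, give $L_{\mathrm g}(T)\le24e^{-hn-Tp_n}$.

*Comparison.* Let $\rho:=37/36-4/h>1$ and $t:=\lfloor\rho T\rfloor$. Since $Tp_n\in[h,2h)$ and $\kappa_n/p_n\to1$,
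$$\kappa_n(t-T/36)\le Tp_n(1-4/h)+o(1)\le Tp_n-4+o(1).$$
As $e^4>24$, inequality (7) shows that $L_\pi(t)$ exceeds both oracle bounds for every large $T$. Hence the corresponding extreme regrets are eventually at least $\rho$. Since $h$ can be arbitrarily large, the proposition follows. ∎

**Remark 18.** This proof explains the threshold. At each level we weaken the arm that the policy favors, and at each horizon at most two of the weakenings matter. A third arm avoids both. The tail probabilities of any two arms in this instance are within a factor $5/4$ of each other.

### 6.4 Proof for Proposition 12

Fix $c\in(0,1/8)$ and put $t_n:=\lfloor cK8^n\rfloor$. We use the layered instance
$$v_m:=1-e^{-2^m},\qquad\lambda_{k,m}:=4^{-m}\,\mathbb I[k=b_m]\qquad(m\ge1).$$

*Choice of the arms $b_m$.* Given $b_1,\dots,b_{m-1}$, choose $b_m$ as an arm $k$ minimizing
$$\sum_{n=1}^m2^{n-m}\,8^{-n}N_k^{(n-1)}(t_n).$$
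The average of this expression over $k$ is at most $2c$. Consequently,
$$N_{b_m}^{(n-1)}(t_n)\le2c\,8^n2^{m-n}\qquad\text{for all }m\ge n\ge1.$$

*Loss of the policy.* Summing over $m$ gives
$$\sum_{m\ge n}4^{-m}N_{b_m}^{(n-1)}(t_n)\le4c\,2^n.$$
By (3) and (4) at level $n-1$,
$$L_\pi(t_n)\ge\exp\big(-(\tfrac12+4c)2^n\big).\tag{8}$$

*Loss of the oracles.* In $8^n$ pulls of arm $b_n$, layer $n$ fails to fire with probability $e^{-2^n}$. Hence $L_{\mathrm s}(8^n)\le2e^{-2^n}$.

For the greedy oracle, consider a record of level $j\ge0$. Put $x:=1-v_j$ and $\lambda:=4^{-j-1}$. Arm $b_{j+1}$ has expected improvement at least $(1-e^{-\lambda})(1-e^{-2})x>\lambda x/2$. Any other arm has expected improvement at most $x\sum_{m\ge j+2}4^{-m}=\lambda x/3$.

The greedy oracle therefore pulls $b_{j+1}$. Lemma 17 applies with $p_j=1-\exp(-4^{-j-1})$, and it gives $L_{\mathrm g}(8^n)\le5e^{-2^n}$.

*Comparison.* Because $\frac12+4c<1$, the right-hand side of (8) exceeds $5e^{-2^n}$ for all large $n$. The oracle losses are nonincreasing. Thus, for $8^n\le T<8^{n+1}$, both extreme regrets are at least $(t_n+1)/T\ge cK/8$. Letting $c\uparrow1/8$ completes the proof. ∎

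### 6.5 Proof for Proposition 13

Write $u:=u(\pi)$.

*Step 1: a bound on $u$ forces exploration.* Consider $n\ge0$ layers with $v_n<1$, and fix an arm $k$. Let $\alpha>\liminf_tN_k^{(n)}(t)/t$. Add a final layer with value $1$, with intensity $1$ on arm $k$ and $0$ on the other arms. On the resulting instance,
$$L_{\mathrm s}(T)\le e^{-T},\qquad L_\pi(t)\ge(1-v_n)e^{-N_k^{(n)}(t)}.$$
For infinitely many $t$, the horizon $T=\lceil\alpha t\rceil$ therefore satisfies $L_\pi(t)>L_{\mathrm s}(T)$. This gives $u\ge1/\alpha$.

Hence $\liminf_tN_k^{(n)}(t)/t\ge1/u$ for every arm. In particular, $u\ge K$, and
$$\limsup_{t\to\infty}\frac{N_1^{(n)}(t)}t\le q:=1-\frac{K-1}u.\tag{9}$$

*Step 2: an instance on which this exploration is wasted.* Fix $q'\in(q,3/2)$. Set $\lambda_{1,m}:=2^{-m}$, and let all other intensities be zero. We choose the values recursively. Given $v_0,\dots,v_n$, use (9) to choose a positive integer $t_n$ such that
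$$N_1^{(n)}(t)\le q't-1\qquad\text{for all }t\ge t_n.$$
Then set $g_n:=2^{-n-2}e^{-2t_n}$ and $v_{n+1}:=v_n+g_n$. All values remain below $1/2$, so the recursion can continue.

For a horizon $T$, let $t:=\lfloor T/q'\rfloor$. By (2) and (4),
$$M_1(T)-M_\pi(t)\ge\sum_{n\ge0}g_n\Big(e^{-2^{-n}N_1^{(n)}(t)}-e^{-2^{-n}T}\Big).$$
Every term with $t_n\le t$ is nonnegative. Once $t\ge t_0$, the term $n=0$ is at least $g_0(e-1)e^{-T}$. The terms with $t_n>t$ have $t_n>2T/3$, so their sum is at least $-e^{-4T/3}$.

The difference is therefore positive for all large $T$. Thus $\ell^{\mathrm s}(\pi)\ge1/q'$, and letting $q'\downarrow q$ proves (1). ∎

### 6.6 Proof for Proposition 14

Let $\theta:=(\ln K)/(2K)<1/4$. Then
$$(1-\theta)^K\ge e^{-4K\theta/3}=K^{-2/3}\ge\theta.$$
Put $t_j:=\lfloor(1-\theta)^{-j}\rfloor$. Pull arm 1 at round 1. For $j\ge1$, pull arm $1+(j\bmod K)$ during the rounds $t_{j-1}<t\le t_j$.

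Fix a large $T$, and let $k$ maximize $M_k(T)$. Let $j$ be the first index assigned to arm $k$ with $t_j\ge T$. Since $t_{j-K}<T$, we have $T\ge(1-\theta)^Kt_j\ge\theta t_j$. Also, $N_k(t_j)\ge t_j-t_{j-1}\ge\theta t_j-1$. By Remark 6,
$$M_\pi(t_j)\ge\min\{N_k(t_j),T\}\frac{M_{\mathrm s}(T)}T\ge(\theta t_j-1)\frac{M_{\mathrm s}(t_j)}{t_j}.$$
Letting $T\to\infty$ gives $w(\pi)\ge\theta$. ∎

### 6.7 Proof for Proposition 15

**Part (a).** We may assume $K=3$. Let $B:=10^6$, and use the layered instance
$$v_m:=2^m,\qquad\lambda_{k,m}:=B^{-m}\big(1-\tfrac12\mathbb I[k=a_m]\big)\qquad(m\ge1),$$
where $a_m$ maximizes $N_k^{(m-1)}(B^{m-1})$. All means are finite. For comparison, introduce a fictitious arm $0$ with intensities $B^{-m}$. Given $T$, choose $n\ge1$ with $B^{n-1}\le T\le B^n$.

By (4), $Q_{\pi,j}(T)\ge Q_{0,j}(T)$ for every $j$. For $j=n-1$, the choice of $a_n$ improves this inequality by a factor $e^{1/(6B)}$. Since $Q_{0,n-1}(T)\ge e^{-2}$ and $g_{n-1}\ge2^{n-1}$, equation (2) gives
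$$M_0(T)-M_\pi(T)\ge\frac{2^{n-1}e^{-2}}{6B}\ge\frac{2^n}{90B}.\tag{10}$$

Arm $0$ can be generated from arm $k$ by adding an independent copy of each layer $m$ with $a_m=k$. Such a copy raises the maximum only if it fires within $T$ pulls and the original layer does not. With $y_m:=TB^{-m}/2$, it follows that
$$M_0(T)-M_k(T)\le\sum_{m:\,a_m=k}2^m\min\{y_m,e^{-y_m}\}.$$

Choose $k\notin\{a_{n-1},a_n\}$ if $T\le B^{n-1/2}$, ignoring $a_0$ when $n=1$. Otherwise choose $k\notin\{a_n,a_{n+1}\}$. Every remaining term with $m<n$ has $y_m\ge\sqrt B/2=500$. The remaining terms with $m>n$ are bounded by a geometric series with first term $2^{n+1}B^{-3/2}$ and ratio $2/B$. Therefore
$$M_0(T)-M_{\mathrm s}(T)\le2^n\big(e^{-500}+4B^{-3/2}\big)\le\frac{2^n}{180B}.\tag{11}$$

Finally, $M_{\mathrm s}(T)\le2^n+\sum_{m>n}2^mTB^{-m}\le2^{n+1}$. Combining this with (10) and (11) gives
$$1-\frac{M_\pi(T)}{M_{\mathrm s}(T)}\ge\frac1{360B}>10^{-9}.$$

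**Part (b).** Use the layered instance
$$v_m:=(K/4)^m,\qquad\lambda_{k,m}:=K^{-m}\,\mathbb I[k=b_m]\qquad(m\ge1).$$
The means are at most $\sum_m4^{-m}$. Given $b_1,\dots,b_{m-1}$, abbreviate $N_k:=N_k^{(m-1)}$ and define the peak shares
$$P_{k,n}:=\max_{K^{n-1}\le t\le K^n}\frac{N_k(t)}t.$$
The increments of $N_k$ are nonnegative, so
$$P_{k,n}\le\frac{N_k(K^{n-1})}{K^{n-1}}+\sum_{K^{n-1}<s\le K^n}\frac{N_k(s)-N_k(s-1)}s.$$
Summing over $k$ gives $\sum_kP_{k,n}\le1+\ln K$.

Choose $b_m$ to minimize $\sum_{n=1}^{m+1}2^{n-m-2}P_{k,n}$. The coefficients sum to less than one, so the minimum is at most $\eta:=(1+\ln K)/K$. Thus
$$N_{b_m}^{(m-1)}(T)\le2^{m+2-n}\eta T\qquad\text{if }K^{n-1}\le T\le K^n\text{ and }m\ge n-1.\tag{12}$$

A history with all levels at most $m$ is at least as likely under $\mu^{(m)}$ as under $\mu$. Applying (4) to $\mu^{(m)}$ at level $m-1$ therefore gives
$$\mathbb P_\mu[\text{the record has level }m\text{ after }T\text{ rounds}]\le\lambda_{b_m,m}N_{b_m}^{(m-1)}(T).\tag{13}$$

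Now fix $T$, and choose $n\ge1$ with $K^{n-1}\le T\le K^n$. Records of level at most $n-2$ contribute at most $(K/4)^{n-2}\le16\cdot4^{-n}T/K$ to $M_\pi(T)$. By (12) and (13), the other records contribute at most
$$\sum_{m\ge n-1}4^{-m}2^{m+2-n}\eta T=16\cdot4^{-n}\eta T.$$
On the other hand,
$$M_{\mathrm s}(T)\ge v_n\big(1-e^{-TK^{-n}}\big)\ge(1-e^{-1})4^{-n}T.$$
The claim follows because $16/(1-e^{-1})<26$. ∎

## 7 Discussion

### 7.1 The price of a guarantee at all horizons

Theorem 8 shows that the two asymptotic criteria conflict. A two-armed policy with no extreme regret along a subsequence must have $u(\pi)=\infty$. At the other end, a policy with the optimal value $u(\pi)=K$ must also have $\ell^{\mathrm s}(\pi)=K$. The instances that witness this second statement have only one arm that ever pays a positive reward. Allowing $u(\pi)=K+1$ already reduces the best possible $\ell^{\mathrm s}(\pi)$ to $(K+1)/2$.

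### 7.2 Running times and expected maxima behave differently

By Theorem 7, passing from all horizons to a subsequence improves the minimax extreme regret by at most a constant factor. For the reward ratio, the improvement has order $\ln K$, because the best guarantee on $\liminf_TM_\pi(T)/M_{\mathrm s}(T)$ is exactly $1/K$.

Round robin achieves $1/K$ by Remark 6. For the converse, build a layered instance as follows. Choose an integer $T_m\ge m\cdot m!\,(v_{m-1}+1)$, and let $b_m$ minimize $N_k^{(m-1)}(T_m)$. Give layer $m$ to arm $b_m$ alone, with intensity $1/(mT_m)$ and value $v_m:=mT_m/m!$. Inequality (13) applies to this instance as well, so
$$M_\pi(T_m)\le v_{m-1}+\frac{T_m}{K\,m!}+T_m\sum_{j>m}\frac1{j!}=\Big(\frac1K+o(1)\Big)\frac{T_m}{m!}.$$
Meanwhile, $M_{\mathrm s}(T_m)\ge v_m(1-e^{-1/m})=(1-o(1))T_m/m!$.

## 8 Summary

Without assumptions on the tails, a policy can keep up with the best arm along a subsequence of horizons when there are two arms, and cannot when there are three or more. This holds both for the extreme regret and for the ratio of expected maxima. The corresponding minimax values are $\Theta(K)$ and $\Theta((\ln K)/K)$.

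We have not optimized the numerical constants. The exact values of $V_K^{\mathrm s}$ and $W_K$ for $K\ge3$ remain open, as do those of $V_K^{\mathrm g}$ and $V_K^{\mathrm o}$. For $K\ge3$, the trade-off beyond $u(\pi)=K+1$ is also undetermined.
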